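\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eop}{\hfill$\blacksquare$}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\GSR}{glob-SR}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{A Metric Dichotomy for Robustness Verification in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\textbf{Abstract:} We study how the complexity of robustness verification for ReLU networks depends on the metric. For the maximum metric, Wurm proved that standard, Lipschitz and global standard robustness are co-NP-complete. Does this remain true for the Euclidean metric? What happens for the other $p$-norms? And can a violation always be shown by a short rational input?

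We answer these questions for every rational $p\geq1$ and for $p=\infty$. The three problems are co-NP-complete if $p\in\{1,2,\infty\}$. For every other $p$ they are complete for $\forall\R$, the universal theory of the reals, already for networks with one hidden layer. The same line separates short from long counterexamples, without any complexity assumption: polynomially many bits suffice if $p\in\{1,2,\infty\}$, and exponentially many can be necessary otherwise.

\section{Introduction}

Neural networks classify images, steer vehicles and support medical decisions, but their output can react strongly to tiny changes of the input \cite{Szegedy}. Before a network is trusted with a critical task, one would like a proof that small perturbations have small effects. The meaning of ``small'' is fixed by a metric, usually the metric $d_p$ of a $p$-norm. This paper is about the influence of $p$ on the cost of such a proof.

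With linear specifications, verification of ReLU networks is co-NP-complete \cite{Katz,Lange}, even for one hidden layer \cite{FGS}. Wurm \cite{Wurm} carried this over to metric properties. He showed that classification robustness, standard robustness, Lipschitz robustness and global standard robustness are co-NP-complete for $d_\infty$, and he also gave co-NP upper bounds for $d_1$. His argument needs polyhedral balls. He suggests, without proof, that other $p$-norms lead from NP to the class $\exists\R$.

The lower bounds we know of for other $p$ are based on NP-hard problems. Computing the $p$-norm of a matrix is NP-hard for rational $p\notin\{1,2,\infty\}$ \cite{HO}, and computing $L_p$-Lipschitz constants of shallow networks is NP-hard and W[1]-hard \cite{FGHS,Das}. Hardness for $\exists\R$ or its complement $\forall\R$ is known when the network itself multiplies unknowns: for training \cite{AKM}, for polynomial activations \cite{WurmReach}, and for verification with uncertain weights \cite{WurmSec}. In our setting the weights are fixed and the activations are piecewise linear, so any algebraic difficulty has to come from the metric.

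Our main result is the following dichotomy for standard, Lipschitz and global standard robustness, where $p\geq1$ is rational or $\infty$.
\begin{itemize}
\item For $p\in\{1,2,\infty\}$ the problems are co-NP-complete, and so is classification robustness. Every violation has a rational witness of polynomial size.
\item For all other $p$ the problems are $\forall\R$-complete, even with one hidden layer. Rational witnesses can require exponentially many bits.
\end{itemize}
Thus the jump suggested in \cite{Wurm} does not occur for the Euclidean metric, and it does occur for every other rational $p$ with a curved ball. The new parts are the upper bound for $p=2$ and, above all, the second item. The first item also answers the question from \cite{Wurm} whether Lipschitz robustness for $d_1$ is co-NP-complete.

Section \ref{sec:prelim} contains the definitions and the two results from the literature on which we build. Section \ref{sec:easy} treats $p\in\{1,2,\infty\}$ and Section \ref{sec:hard} the remaining metrics. Section \ref{sec:size} deals with the size of counterexamples, and we close with open questions.

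\section{Preliminaries and Robustness Problems}\label{sec:prelim}

We use the model of \cite{Wurm}. A network $N$ is a layered feedforward graph that computes a map $\R^n\to\R^m$. Each node outside the input layer applies an activation to an affine combination of the values in the previous layer. Weights and biases are rational and written in binary. Throughout, $F$ is a fixed finite set of continuous piecewise linear activations, each with finitely many pieces and rational coefficients, and $F$ contains $\ReLU(t)=t_+=\max\{t,0\}$. The main example is $F=\{\ReLU\}$.

The exponent $p$ is fixed, and it is a rational number $\geq1$ or $\infty$. We write $\|\cdot\|$ for the $p$-norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

\begin{definition}[\cite{Wurm}]
\emph{Classification}, \emph{standard}, \emph{Lipschitz} and \emph{global standard robustness} are the properties
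\begin{align*}
\CR_p(N,\varepsilon,\bar x,j)&:\ \forall x:\ \|x-\bar x\|\leq\varepsilon\Rightarrow N_i(x)\leq N_j(x)\text{ for all }i,\\
\SR_p(N,\varepsilon,\delta,\bar x)&:\ \forall x:\ \|x-\bar x\|\leq\varepsilon\Rightarrow\|N(x)-N(\bar x)\|\leq\delta,\\
\LR_p(N,\varepsilon,L,\bar x)&:\ \forall x:\ \|x-\bar x\|\leq\varepsilon\Rightarrow\|N(x)-N(\bar x)\|\leq L\|x-\bar x\|,\\
\GSR_p(N,\varepsilon,\delta)&:\ \forall x,\bar x:\ \|x-\bar x\|\leq\varepsilon\Rightarrow\|N(x)-N(\bar x)\|\leq\delta.
\end{align*}
Here $\bar x$ is rational when it belongs to the instance, $L\in\mathbb Q_{\geq0}$ and $\varepsilon,\delta\in\mathbb Q_{\geq0}\cup\{\infty\}$. The decision problems for networks with activations from $F$ are $\CR_p(F)$, $\SR_p(F)$, $\LR_p(F)$ and $\GSR_p(F)$. A \emph{counterexample} is a point $x$, in the last case a pair $(x,\bar x)$, for which the implication fails.
\end{definition}

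\begin{remark}\label{rem:layer}
A continuous piecewise linear function on $\R$ that vanishes near $-\infty$ is a linear combination of functions $\ReLU(t-t_0)$, one for each breakpoint $t_0$. A linear combination of such functions of affine forms in $x$ is therefore computed with one hidden layer. Suppose that all outputs are of this kind and bounded from below. Adding one large constant to all of them makes them nonnegative and affects none of the four properties. So the output nodes may be ReLU nodes too, and we will ignore this constant.
\end{remark}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding existential first-order sentences over the ordered field $\R$, and $\forall\R$ consists of their complements. We have co-NP $\subseteq\forall\R$, and the inclusion is believed to be strict, see \cite{Compendium}. All reductions are many-one. Our hardness proof starts from a result of Bl\"aser, Dutta and Jindal, who prove it even for biquadratic forms.

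\begin{proposition}[{\cite[Theorem 2.3]{BDJ}}]\label{prop:quartic}
It is $\forall\R$-complete to decide whether a homogeneous polynomial of degree four with rational coefficients is nonnegative everywhere.
\end{proposition}

The upper bound uses a result of Grigoriev and Pasechnik.

\begin{proposition}[{\cite[Theorem 1.2]{GP}}]\label{prop:GP}
Fix $f\in\mathbb Z[Y_1,\dots,Y_k]$. Given integer polynomials $Q_1,\dots,Q_k$ of degree at most two in any number of variables, one can compute in polynomial time a finite set of real zeros of $f(Q_1,\dots,Q_k)$ that meets every connected component of the real zero set.
\end{proposition}

These \emph{sample points} come as real univariate representations: the coordinates are rational functions of one specified real root of an integer polynomial, and all degrees and bit sizes are polynomial. By standard univariate methods \cite{BPR}, the sign of a rational polynomial of degree at most two at such a point is computable in polynomial time, and a nonzero value has modulus between $2^{-\poly}$ and $2^{\poly}$. Here and below, $\poly$ stands for a polynomial in the input size.

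\section{Complexity Results for $d_1$, $d_2$ and $d_\infty$}\label{sec:easy}

For $d_2$, fixing the linear piece of each node leaves a polyhedron and two quadratic inequalities. With one quadratic inequality, feasibility is in NP by Vavasis \cite{Vavasis}. To handle two, we combine Proposition \ref{prop:GP} with the choice of a face of the polyhedron, a device also used for trust-region problems \cite{BM}.

\begin{lemma}\label{lem:face}
Let $P$ be a polyhedron given by rational linear inequalities, and let $q_1,q_2$ be rational polynomials of degree at most two. Deciding whether $P$ meets $\Omega=\{x:q_1(x)\leq0<q_2(x)\}$ is in NP. If it does, then $P\cap\Omega$ contains a point with a real univariate representation of polynomial size.
\end{lemma}

\begin{proof}
The certificate is a subset $J$ of the inequalities of $P$. The verifier parametrizes the affine space $E_J$ on which they are tight, and rejects if it is empty. It clears denominators in the restrictions of $q_1,q_2$ to $E_J$ by positive factors. Then it applies Proposition \ref{prop:GP}, with $f=Y_1^2+(Y_2Y_3-1)^2$, to
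\[Z_J=\{(x,s,t)\in E_J\times\R^2:\ q_1(x)+s^2=0,\ q_2(x)\,t^2=1\}.\]
It accepts if the $x$-part of some sample point lies in $P$. This is sound, because $Z_J$ projects onto $\Omega\cap E_J$.

Conversely, let $P\cap\Omega\neq\emptyset$. Choose $x^*\in P\cap\Omega$ whose set $J$ of tight inequalities is maximal under inclusion. Let $C$ be a connected component of $Z_J$ that contains a point above $x^*$, and let $C'=\{(x,s,t)\in C:x\in P\}$. This set is nonempty and closed in $C$. By maximality, all inequalities outside $J$ are strict on $C'$, so $C'$ is also open in $C$. Hence $C'=C$, and the sample point in $C$ makes the verifier accept.\eop
\end{proof}

Hardness for co-NP is known in closely related forms \cite{Wurm,FGS,FGHS}. We include a short reduction that covers all four problems at once.

\begin{theorem}\label{thm:easy}
For $p\in\{1,2,\infty\}$, the problems $\CR_p(F)$, $\SR_p(F)$, $\LR_p(F)$ and $\GSR_p(F)$ are co-NP-complete. Hardness holds for ReLU networks with one hidden layer.
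\end{theorem}

\begin{proof}
\emph{Membership.} As in \cite{Wurm}, we guess for each node a closed interval on which its activation is affine. For $\GSR_p$ we do so for two copies of the network, with inputs $x$ and $\bar x$. The inputs compatible with the guess form a rational polyhedron $P$ of polynomial size, and on $P$ the outputs are affine functions of polynomial size.

If $p\in\{1,\infty\}$, we also guess the signs of the entries and an entry of largest modulus in $x-\bar x$ and in $N(x)-N(\bar x)$. After adding these conditions to $P$, both norms are affine on $P$. If $p=2$, we square both sides of each inequality involving norms. For $\CR_p$ we guess the output $i$ that exceeds output $j$. In each case the counterexamples in $P$ are described by an input condition $q_1\leq0$ and a violated output condition $q_2>0$, both of degree at most two. (For $\varepsilon=\infty$ take $q_1=0$. The case $\delta=\infty$ is trivial.) So Lemma \ref{lem:face} applies.

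\emph{Hardness.} It is NP-complete to decide whether a system of equations $t_i+t_j+t_k=1$ has a solution $t\in\{0,1\}^n$ \cite{Schaefer}. Let $K$ be the number of variables plus the number of equations, let $\Delta(s)=(1-4|s|)_+$, and put
\[f=\frac1K\Big(\sum_{i=1}^n\big(\Delta(t_i)+\Delta(t_i-1)\big)+\sum_{\text{equations}}\Delta(t_i+t_j+t_k-1)\Big).\]
Each of the $K$ summands lies in $[0,1]$, and $f=1$ at a solution. If all summands are positive, rounding $t$ gives a solution. So if there is no solution, then $0\leq f\leq\delta:=1-1/K$ everywhere.

Now substitute $t_i=4nK(x_0+x_i-1)$, and let $\bar x=0$ and $\varepsilon=2$. Then $f(x)=0$ for $\|x\|\leq1/4$. A solution $t$ gives the point $x=(1,t/(4nK))$ with $f(x)=1$ and $\|x\|\leq1+1/(4K)$. Thus each of $\SR_p(f,2,\delta,0)$, $\GSR_p(f,2,\delta)$ and $\CR_p((\delta,f),2,0,1)$ holds iff there is no solution.

For $\LR_p$ take $L=4\delta$ and $N(x)=f(x)+L(x_0-1/4)_+$, which vanishes for $\|x\|\leq1/4$. If there is no solution, all other $x$ satisfy $0\leq N(x)\leq\delta+L(\|x\|-1/4)=L\|x\|$. At the point given by a solution, $N(x)=L+1/K>L\|x\|$. By Remark \ref{rem:layer}, one hidden layer suffices in all four cases.\eop
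\end{proof}

\section{Complexity Results for the Remaining Metrics}\label{sec:hard}

In this section $p>1$ is rational and $p\neq2$. The reduction has two stages. First we turn a quartic form $R$ into two affine maps, whose $p$-norms reveal near one point whether $R$ is nonnegative. Then we build networks whose robustness is decided near that point.

The first stage rests on the following observation. Since $\binom p2$ and $\binom p3$ are nonzero, a signed sum of $p$-th powers can imitate a cubic polynomial. The curved boundary of the input ball supplies the missing degree: on it, one coordinate $z$ is roughly the squared length $|v|^2$ of others, so the cubic term $z|v|^2$ acts like $|v|^4$. Taylor expansions of curved constraints were used for $\exists\R$-hardness by Miltzow and Schmiermann \cite{MS}. Extracting monomials by finite differences, as in the next lemma, is a classical tool of approximation theory \cite{Pinkus}.

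Let $\cL$ be the set of linear forms on $\R^D$ with integer coefficients, of which at most three are nonzero and whose absolute values sum to at most $18$. It has $O(D^3)$ elements, contains the zero form and the coordinates, and is invariant under permutations and sign changes of the variables. For $\ell\in\cL$, $0<\tau\leq1/36$ and $|y|\leq1$ we have $|\tau\ell(y)|\leq1/2$.

\begin{lemma}\label{lem:taylor}
Let $\tau\in(0,1/36]$ be rational, and let $H$ be a rational polynomial on $\R^D$ whose monomials have degree two or three. One can compute in polynomial time rational numbers $c_\ell$ and $C\geq1$ such that
\[W(y)=\sum_{\ell\in\cL}c_\ell\,(1+\tau\ell(y))^p\quad\text{satisfies}\quad|W(y)-H(y)|\leq C|y|^7\ \text{ for }|y|\leq1.\]
\end{lemma}

\begin{proof}
We use the identities $2st=(s+t)^2-s^2-t^2$ and
\[6rst=(r+s+t)^3-(r+s)^3-(r+t)^3-(s+t)^3+r^3+s^3+t^3.\]
They express $H$ as a rational combination of powers $\ell^e$, where $e\in\{2,3\}$ and $\ell$ is a sum of at most three variables, repetitions allowed. So it suffices to treat one such power.

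The Vandermonde matrix is invertible and $\binom pe\neq0$. Hence there are rationals $\gamma_0,\dots,\gamma_6$, depending only on $p$ and $e$, such that $\sum_j\gamma_jj^i$ equals $1/\binom pe$ for $i=e$ and $0$ for the other $i\in\{0,\dots,6\}$. By Taylor's theorem,
\[\sum_{j=0}^6\gamma_j(1+jt)^p=t^e+O(|t|^7)\qquad\text{for }|t|\leq1/12,\]
with a constant that depends only on $p$. Substitute $t=\tau\ell(y)$, divide by $\tau^e$, and note that $j\ell\in\cL$.\eop
\end{proof}

For affine maps $y\mapsto a+Ay$ and $y\mapsto b+By$ we consider the inequality
\begin{equation}\tag{$*$}
\|b+By\|\leq\|a+Ay\|+\big(\|a+Ay\|-1\big)_+.
\end{equation}
Inside the unit ball it says that the output $b+By$ is no longer than the input $a+Ay$. The last term controls inputs slightly outside the ball, which we will need in the second stage.

\begin{lemma}\label{lem:affine}
From a rational quartic form $R$ one can compute in polynomial time rational $A\in\R^{n\times D}$, $a\in\R^n$, $B\in\R^{m\times D}$, $b\in\R^m$ and $\alpha_0>0$ with the following properties.
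\begin{description}
\item[a)] $\|a\|=\|b\|=1$, the matrix $(A\,|\,a)$ has rank $D+1$, and each $a_i$ is positive with $a_i^{p-1}$ rational.
\item[b)] If $R$ takes a negative value, there are arbitrarily small $y$ with $\|a+Ay\|=1<\|b+By\|$.
\item[c)] If $\lambda\geq0$ and $R(v)\geq-\lambda|v|^4$ for all $v$, then $(*)$ holds whenever $32\lambda\leq|y|^2\leq\alpha_0^2$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1: a cubic polynomial.} For $v\in\R^k$ let $\hat v=(v_iv_j)_{i,j}\in\R^{k^2}$, so that $|\hat v|^2=|v|^4$. Write $R(v)=\hat v^\top S\hat v$ with a rational symmetric matrix $S$. Dividing $R$ by a positive integer preserves the hypotheses of b) and c). So we may assume that the absolute values of the entries of $S$ sum to at most $1$. Then $T=I-S$ is positive semidefinite. Let $D=1+k+k^2$, and for $y=(z,v,u)\in\R\times\R^k\times\R^{k^2}$ put
\[H(y)=z^3+z|v|^2+u^\top Tu-2u^\top T\hat v.\]
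All its monomials have degree two or three. Since $\hat v^\top T\hat v=|v|^4-R(v)$, we have
\begin{equation}\label{eq:H}
H(y)=z^3+(z-|v|^2)|v|^2+R(v)+(u-\hat v)^\top T(u-\hat v).
\end{equation}

\emph{Step 2: two positive sums of powers.} Let $\beta=\binom p2\sum_{\ell\in\cL}\ell(e_1)^2>0$, where $e_1$ is the first unit vector. For $|y|\leq1$ put
\[\Phi(y)=\frac1{\beta\tau^2}\sum_{\ell\in\cL}(1+\tau\ell(y))^p+\frac1{p\tau}(1-\tau z)^p,\qquad Z=\Phi(0).\]
By the symmetries of $\cL$ we have $\sum_\ell\ell=\sum_\ell\ell^3=0$ and $\binom p2\sum_\ell\ell(y)^2=\beta|y|^2$. Taylor's theorem therefore gives $\Phi(y)=Z-z+|y|^2+r(y)$ with $r(y)=O(D^3\tau^2|y|^4+\tau z^2)$, where the constant depends only on $p$. We choose $\tau=1/(C_pD^2)$ with a sufficiently large integer constant $C_p\geq36$ and obtain
\begin{equation}\label{eq:g}
g(y):=\Phi(y)-Z=-z+|y|^2+r(y),\qquad|r(y)|\leq\tfrac1{16}\big(|y|^4+z^2\big).
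\end{equation}

Now let $W$, $c_\ell$ and $C$ be given by Lemma \ref{lem:taylor} for this $\tau$ and $H$. Put $\alpha_0=1/(32C)$, so that
\begin{equation}\label{eq:W}
|W(y)-H(y)|\leq|y|^6/32\qquad\text{for }|y|\leq\alpha_0.
\end{equation}
Let $\theta=1/(1+\beta\tau^2\max_\ell|c_\ell|)\in(0,1]$ and
\[\Psi=\Phi-\theta W.\]
Since $\theta|c_\ell|<1/(\beta\tau^2)$, both $\Phi$ and $\Psi$ are combinations of the functions $(1+\tau\ell)^p$, $\ell\in\cL$, in which every coefficient is positive and rational. Also $\Psi(0)=Z$.

\emph{Step 3: the matrices.} Write $p=p_1/p_2$ with positive integers $p_1,p_2$. Let $c=c_1/c_2$ be any positive rational. Expanding $c_1c_2^{p_1-1}$ in base $2^{p_1}$ writes $c$ as a sum of $O(1+\log(c_1c_2))$ numbers of the form
\[(2^i/c_2)^{p_1}=\omega^p,\qquad\omega=(2^i/c_2)^{p_2},\]
with repetitions. Here $\omega$ and $\omega^{p-1}$ are rational. We do this for each term $c\,(1+\tau\ell)^p$ of $\Phi/Z$ and $\Psi/Z$, and create one coordinate $\omega(1+\tau\ell(y))$ for each summand $\omega^p$. This gives rational affine maps of polynomial size with
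\[\|a+Ay\|^p=\Phi(y)/Z,\qquad\|b+By\|^p=\Psi(y)/Z\qquad\text{for }|y|\leq1.\]
The rows of $(A\,|\,a)$ that belong to the zero form and to the coordinate forms already have rank $D+1$. This proves a).

\emph{Step 4: proof of b).} Let $R(v)<0$. The function $g$ is analytic near $0$, with $g(0)=0$ and $\partial_zg(0)=-1$. By the implicit function theorem there is an analytic function $z(t)$ with $z(0)=0$ such that $g$ vanishes at $y(t)=(z(t),tv,t^2\hat v)$ for small $t$. Since $y(t)=O(t)$, equation \eqref{eq:g} gives first $z(t)=O(t^2)$ and then $z(t)=t^2|v|^2+O(t^4)$. By \eqref{eq:H} and \eqref{eq:W},
\[W(y(t))=t^4R(v)+O(t^6).\]
So $\Phi(y(t))=Z<\Psi(y(t))$ for all small $t>0$.

\emph{Step 5: proof of c).} Fix $y$ with $32\lambda\leq|y|^2\leq\alpha_0^2$, and let $s=z+g(y)=|y|^2+r(y)$. By \eqref{eq:g},
\[|y|^2/2\leq s\leq1/4\qquad\text{and}\qquad s-|v|^2\geq-|y|^4/16.\]
The function $\varphi(t)=t^3+(t-|v|^2)|v|^2$ has its derivative in $[0,1]$ on the interval $[-1/4,1/4]$, which contains $z$ and $s$. Hence
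\[\varphi(z)\geq\varphi(s)-g(y)_+\geq\frac{|y|^6}8-\frac{|y|^6}{16}-g(y)_+.\]
Since $T$ is positive semidefinite, \eqref{eq:H} and \eqref{eq:W} now give
\[W(y)\geq\frac{|y|^6}{32}-\lambda|y|^4-g(y)_+\geq-g(y)_+.\]
Thus $\Psi(y)\leq\Phi(y)+g(y)_+$. With $\nu=\|a+Ay\|$ this reads $\|b+By\|^p\leq\nu^p+(\nu^p-1)_+$. For $\nu\leq1$ this is $(*)$. For $\nu>1$, convexity gives $2\nu^p-1\leq(2\nu-1)^p$, and $(*)$ follows as well.\eop
\end{proof}

In the second stage we need networks that map $a+Ay$ to $b+By$ for small $y$ and have no other reason to violate robustness. The idea is that of an exact penalty. The component of the output along $b$ drops steeply as soon as the input leaves the set of these points $a+Ay$. For global robustness, a similar pit at the origin holds the second input in place. Such a pit would violate Lipschitz robustness, so there we use a ramp near the boundary of the ball instead.

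\begin{lemma}\label{lem:net}
Let $A,a,B,b$ satisfy Lemma \ref{lem:affine} a), and let $\alpha_0>0$ be rational. One can compute in polynomial time a rational $\alpha\in(0,\alpha_0/D]$ and ReLU networks $N',N''$ with one hidden layer such that the following holds for some map $y(\cdot):\R^n\to[-\alpha,\alpha]^D$.
\begin{description}
\item[a)] Both networks satisfy $N(a+Ay)-N(0)=b+By$ for $y\in[-\alpha,\alpha]^D$.
\item[b)] If $(x,\bar x)$ is a counterexample to $\GSR_p(N',1,1)$, then $(*)$ fails at $y(x)$ or at $y(\bar x)$.
\item[c)] If $x$ is a counterexample to $\LR_p(N'',1,1,0)$ or to $\SR_p(N'',1,1,0)$, then $(*)$ fails at $y(x)$.
\end{description}
For rational $x$, the vector $y(x)$ is rational and computable in polynomial time from $x$ and the given data.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Extend $a$ and the columns of $A$ by unit vectors to a basis of $\R^n$. Then replace $a$ by the negative of the sum of all basis vectors. This gives an invertible matrix $M$ whose first $D$ columns are those of $A$ and which satisfies $M\one=-a$, where $\one=(1,\dots,1)$. The affine coordinates $\xi(x)=M^{-1}(x-a)$ satisfy
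\[\xi(a+Ay)=(y,0)\qquad\text{and}\qquad\xi(x)-\one=M^{-1}x.\]
Let $\kappa\geq1$ be one plus the sum of the absolute values of all entries of $M$, $M^{-1}$ and $B$. Then $\|M\xi\|\leq\kappa\|\xi\|_\infty$, $\|By\|\leq\kappa\|y\|_\infty$ and $\|M^{-1}x\|_\infty\leq\kappa\|x\|$. Put
\[\gamma=\frac1{4\kappa},\qquad\eta=\frac\gamma{4n},\qquad\alpha=\min\Big\{\frac{\alpha_0}D,\ \frac\gamma{24n\kappa}\Big\}.\]
Let $I_i=[-\alpha,\alpha]$ for $i\leq D$ and $I_i=\{0\}$ for $i>D$. For $i\leq D$ let $y(x)_i$ be the point of $I_i$ nearest to $\xi_i(x)$. We measure the distance from the peak and from the pit by
\[\rho(x)=\|\xi(x)-(y(x),0)\|_\infty,\qquad\rho_0(x)=\|\xi(x)-\one\|_\infty.\]
Note that $\|x-a-Ay(x)\|\leq\kappa\rho(x)$ and $\|x\|\leq\kappa\rho_0(x)$.

\emph{The networks.} Define functions with values in $[0,1]$ by
\[U(x)=\frac1n\sum_{i=1}^n\Big(1-\frac{\operatorname{dist}(\xi_i(x),I_i)}\alpha\Big)_+,\qquad V(x)=\frac1n\sum_{i=1}^n\Big(1-\frac{|\xi_i(x)-1|}\alpha\Big)_+.\]
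Looking at the smallest summand, we get
\begin{equation}\label{eq:UV}
1-U(x)\geq\frac{\min\{\rho(x),\alpha\}}{n\alpha},\qquad1-V(x)\geq\frac{\min\{\rho_0(x),\alpha\}}{n\alpha}.
\end{equation}
Let $h$ be the continuous function with $h(t)=t$ for $|t|\leq\alpha$ and $h(t)=0$ for $|t|\geq2\alpha$ that is affine on the two remaining intervals. Put $w(x)=(h(\xi_i(x)))_{i\leq D}$. Then $\|w(x)\|_\infty\leq\alpha$, and $\|w(x)-y(x)\|_\infty\leq\rho(x)$ because $h$ is $1$-Lipschitz.

The rational linear form $a^*(x)=\sum_ia_i^{p-1}x_i$ satisfies $a^*(a)=1$, and $|a^*(x)|\leq\|x\|$ by H\"older's inequality. Let $\Gamma(x)$ be the number $(a^*(x)-1+2\eta)/\eta$, clipped to $[0,1]$. We set
\begin{align*}
N'(x)&=\tfrac12\big(U(x)-V(x)\big)\,b+Bw(x),\\
N''(x)&=\big(\gamma U(x)+(1-\gamma)\Gamma(x)\big)\,b+Bw(x).
\end{align*}
By Remark \ref{rem:layer}, these are ReLU networks with one hidden layer.

\emph{Proof of a).} At the origin we have $U=\Gamma=0$, $V=1$ and $w=0$. At $x=a+Ay$ with $\|y\|_\infty\leq\alpha$ we have $U=1$, $V=0$ and $w=y$. Also $\Gamma=1$ there, because $a^*(x)\geq1-\kappa\alpha\geq1-\eta$.

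\emph{An estimate near the peak.} Suppose that $(*)$ holds at $y\in[-\alpha,\alpha]^D$, and that $e\in\R^n$, $w\in\R^D$, $s\in[0,1]$ and $\rho\geq0$ satisfy
\begin{equation}\label{eq:near}
\|e\|\leq1,\quad\|e-a-Ay\|\leq\kappa\rho,\quad\|w-y\|_\infty\leq\rho,\quad12\kappa\rho\leq1-s.
\end{equation}
We claim that $\|sb+Bw\|\leq\|e\|$. Indeed, $\|a+Ay\|\leq\|e\|+\kappa\rho\leq1+\kappa\rho$, so $(*)$ gives $\|b+By\|\leq\|e\|+2\kappa\rho$. From $sb+Bw=s(b+By)+(1-s)By+B(w-y)$ we get
\[\|sb+Bw\|\leq s\|e\|+3\kappa\rho+(1-s)\kappa\alpha\leq s\|e\|+\tfrac12(1-s).\]
The claim follows because $\|e\|\geq1-\kappa\alpha-\kappa\rho\geq1/2$.

\emph{Proof of b).} Let $\|x-\bar x\|\leq1$, and let $(*)$ hold at $y(x)$ and $y(\bar x)$. We have
\[N'(x)-N'(\bar x)=sb+B(w(x)-w(\bar x)),\quad s=\tfrac12\big(U(x)-V(x)-U(\bar x)+V(\bar x)\big).\]
After exchanging $x$ and $\bar x$ if necessary, $s\in[0,1]$. Moreover $2(1-s)\geq(1-U(x))+(1-V(\bar x))$.

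If $\rho(x)\geq\alpha$ or $\rho_0(\bar x)\geq\alpha$, then $s\leq1-1/(2n)$ by \eqref{eq:UV}, and $\|N'(x)-N'(\bar x)\|\leq s+2\kappa\alpha\leq1$.

Otherwise $w(\bar x)=0$, because all $\xi_i(\bar x)$ exceed $1-\alpha\geq2\alpha$. For $\rho=\rho(x)+\rho_0(\bar x)$ we get $1-s\geq\rho/(2n\alpha)\geq12\kappa\rho$ from \eqref{eq:UV}. So \eqref{eq:near} holds with $e=x-\bar x$, $y=y(x)$ and $w=w(x)$. Again $\|N'(x)-N'(\bar x)\|\leq1$.

\emph{Proof of c).} Let $\|x\|\leq1$, and let $(*)$ hold at $y(x)$. Since $N''(0)=0$, it suffices for both properties to show $\|N''(x)\|\leq\|x\|$. Write $N''(x)=sb+Bw(x)$. Then $s\in[0,1]$ and $1-s\geq\gamma(1-U(x))$. The following cases cover all $x$.
\begin{itemize}
\item $\rho(x)<\alpha$. Then $1-s\geq\gamma\rho(x)/(n\alpha)\geq12\kappa\rho(x)$. So \eqref{eq:near} holds with $e=x$, $y=y(x)$, $w=w(x)$ and $\rho=\rho(x)$, and the claim applies.
\item $\rho(x)\geq\alpha$ and $\Gamma(x)>0$. Then $\|N''(x)\|\leq1-\gamma/n+\kappa\alpha\leq1-2\eta<a^*(x)\leq\|x\|$.
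\item $\Gamma(x)=0$ and $\|x\|>2\gamma$. Then $\|N''(x)\|\leq\gamma+\kappa\alpha<\|x\|$.
\item $\Gamma(x)=0$ and $\|x\|\leq2\gamma$. Then $\rho_0(x)\leq2\gamma\kappa=1/2$, so all $\xi_i(x)$ are at least $1/2\geq2\alpha$. Hence $U(x)=0$, $w(x)=0$ and $N''(x)=0$.\eop
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:hard}
Let $p>1$ be rational and $p\neq2$. Then $\SR_p(F)$, $\LR_p(F)$ and $\GSR_p(F)$ are $\forall\R$-complete. Hardness holds for ReLU networks with one hidden layer and $\varepsilon=\delta=L=1$.
\end{theorem}

\begin{proof}
For membership, we express the existence of a counterexample by an existential sentence with one variable for each node value, using two copies of the network for $\GSR_p$. The activations are described by Boolean combinations of linear conditions. For $p=p_1/p_2$, the relation $u=|t|^p$ is equivalent to $u\geq0\wedge u^{2p_2}=t^{2p_1}$. So the $p$-th powers of all norms and finite thresholds are available through polynomially many further variables.

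For hardness we use Proposition \ref{prop:quartic}. Given a quartic form $R$, apply Lemmas \ref{lem:affine} and \ref{lem:net} and consider
\begin{equation}\label{eq:inst}
\SR_p(N'',1,1,0),\qquad\LR_p(N'',1,1,0),\qquad\GSR_p(N',1,1).
\end{equation}
If $R$ is nonnegative, then $(*)$ holds on $[-\alpha,\alpha]^D$ by Lemma \ref{lem:affine} c) with $\lambda=0$. By Lemma \ref{lem:net} b) and c), all three properties hold.

If $R$ takes a negative value, Lemma \ref{lem:affine} b) gives $y\in[-\alpha,\alpha]^D$ with $\|a+Ay\|=1<\|b+By\|$. By Lemma \ref{lem:net} a), the points $x=a+Ay$ and $\bar x=0$ refute all three properties.\eop
\end{proof}

Theorems \ref{thm:easy} and \ref{thm:hard} together give the dichotomy.

\begin{corollary}
Let $p\geq1$ be rational or $\infty$. The problems $\SR_p(F)$, $\LR_p(F)$ and $\GSR_p(F)$ are co-NP-complete for $p\in\{1,2,\infty\}$ and $\forall\R$-complete otherwise. In particular, unless $\mathrm{NP}=\exists\R$, they reduce to their counterparts for $d_\infty$ if and only if $p\in\{1,2,\infty\}$.
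\end{corollary}

\section{Size of Counterexamples}\label{sec:size}

A verifier that rejects a network is usually expected to return an offending input. We show that the same three metrics are the only ones for which this is always possible with polynomially many bits. The lower bound feeds repeated squaring, the standard source of long solutions in polynomial optimization (see \cite{BDH}), into the construction of Section \ref{sec:hard}.

\begin{theorem}\label{thm:size}
Consider any of $\SR_p(F)$, $\LR_p(F)$ and $\GSR_p(F)$.
\begin{description}
\item[i)] If $p\in\{1,2,\infty\}$, every no-instance has a rational counterexample of polynomial bit size. The same holds for $\CR_p(F)$.
\item[ii)] For every other rational $p\geq1$ and every $K\geq1$ there is a no-instance of size polynomial in $K$, with one hidden ReLU layer, all of whose rational counterexamples have bit size $2^{\Omega(K)}$.
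\end{description}
\end{theorem}

\begin{proof}
i) If $\varepsilon=0$, only $\CR_p$ can fail, and then $\bar x$ is a counterexample. Let $\varepsilon>0$. By Lemma \ref{lem:face} and the proof of Theorem \ref{thm:easy}, some counterexample has a real univariate representation of polynomial size. Its coordinates are therefore bounded by $2^{\poly}$, and it violates the output condition by at least $2^{-\poly}$. The network is $2^{\poly}$-Lipschitz. So we can move $x$ towards $\bar x$ by a fraction $2^{-\poly}$ of their distance and keep half of the violation. Now the input condition has slack at least $2^{-\poly}$ as well. Rounding $x$, and for $\GSR_p$ also $\bar x$, to polynomially many binary digits preserves both conditions.

ii) We construct a quartic form that is only barely negative. In the variables $t_0,\dots,t_K,t_*$ let $\sigma=\sum_{i=0}^Kt_i^2$ and
\[E=(t_0-\tfrac14)^2+\sum_{i=1}^K(t_i-t_{i-1}^2)^2+(\sigma+t_*^2-\tfrac18)^2.\]
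The numbers $\bar t_i=4^{-2^i}$ satisfy $\sum_i\bar t_i^{\,2}<1/8$, so they extend to a zero of $E$. There, $32E-t_K^2$ is negative. We claim that everywhere
\[32E-t_K^2\geq-\lambda,\qquad\lambda:=2\,\bar t_K^{\,2}.\]
If $\sigma>1/4$, the last term gives $E\geq\sigma^2/4\geq\sigma/16\geq t_K^2/16$. If $\sigma\leq1/4$, then $|t_i+\bar t_i|\leq3/4$ for all $i$, and hence
\[|t_0-\bar t_0|\leq\sqrt E,\qquad|t_i-\bar t_i|\leq\sqrt E+\tfrac34|t_{i-1}-\bar t_{i-1}|.\]
By induction $|t_K-\bar t_K|\leq4\sqrt E$, so $t_K^2\leq\lambda+32E$. This proves the claim.

Let $R$ be the homogenization of $32E-t_K^2$ to degree four. It takes a negative value and satisfies $R(v)\geq-\lambda|v|^4$. So the instances \eqref{eq:inst} built from $R$ are no-instances of size polynomial in $K$. By Lemma \ref{lem:net}, a rational counterexample yields in polynomial time at most two rational vectors in $[-\alpha,\alpha]^D$, and $(*)$ fails at one of them, say $y$. We have $y\neq0$ because $\|a\|=\|b\|$, and $|y|^2<32\lambda$ by Lemma \ref{lem:affine} c). Thus some entry of $y$ is a nonzero rational of modulus below $8\cdot4^{-2^K}$. Its denominator has $\Omega(2^K)$ bits, so the counterexample has bit size $2^{\Omega(K)}$.\eop
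\end{proof}

\section{Conclusion}

We determined the complexity of standard, Lipschitz and global standard robustness for all $p$-norms with rational $p$. The Euclidean metric behaves like the sum and maximum metrics, although its ball is curved. Each of the other metrics makes exact verification as hard as the universal theory of the reals, for fixed weights and a single hidden layer. These results concern exact thresholds, and the violations in our instances can be extremely small.

The following questions are not settled here:
\begin{description}
\item[1.)] What is the exact complexity of $\CR_p(F)$ for $p\notin\{1,2,\infty\}$? On each linear piece of the network the search for a counterexample is a convex problem, so our reduction does not apply.
\item[2.)] Can the hidden layer be removed from Theorem \ref{thm:hard}? For networks of identity nodes this asks whether bounding the $p$-norm of a matrix is $\forall\R$-complete. A positive answer would also cover global Lipschitz robustness.
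\item[3.)] What is the classification if input and output are measured in different norms?
\end{description}

\end{document}
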